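# Excess Losses Give Every Second-order Bound on the Confidence Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $K$ experts when the regret is weighted by each of $M$ sequences of confidences. We consider all second-order bounds whose variance term is a sum over rounds of a bounded function $\phi_k$ of the loss vector. Up to a constant factor, such a bound is achievable exactly when $\phi_k$ dominates, in expectation, the squared excess loss of any expert that ties with $k$ for first place. We then show that one forecaster achieves all these bounds simultaneously, losing only a constant factor in the main term. The price of not knowing $\phi$ is an additive term of order $\sqrt{\min\{K,M\}}$, up to logarithmic factors, and we prove a matching lower bound. The $\sqrt K$ term comes from an efficient version of Prod, and the $\sqrt M$ term from a minimax argument. We apply these results to small losses and to fast rates in unknown games.

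## 1. Introduction

A forecaster faces $K\ge2$ experts for a known number $T\ge2$ of rounds. Round $t$ opens with the announcement of $M\ge1$ confidences $I_{1,t},\dots,I_{M,t}\in[0,1]$. The forecaster picks a probability vector $p_t$ on the experts, a loss vector $\ell_t\in[0,1]^K$ is revealed, and the forecaster loses $\hat\ell_t=p_t^\top\ell_t$. It aims to keep small all the *confidence regrets*
$$R_{m,k}=\sum_{t=1}^T I_{m,t}\big(\hat\ell_t-\ell_{k,t}\big).$$
This is the setting of Blum and Mansour (2007), who call $(I_{m,t})_t$ a time selection function; we say *selection*. It corresponds to experts that report their confidences, with one copy of each expert per selection. The standard setting is the case $M=1$ and $I_{1,t}=1$. Throughout, $\Lambda=\ln(KMT)$, the letter $C$ denotes universal constants, and all distributions have finite support.

**Second-order bounds.** The regret can be kept of order $\sqrt{T\ln(KM)}$, and much work has gone into replacing $T$ by quantities that are smaller on benign data. Blum and Mansour (2007) replace it by the weighted loss of the expert. In the standard setting, Cesa-Bianchi, Mansour and Stoltz (2007) use its sum of squared losses, with a learning rate tuned in hindsight. Gaillard, Stoltz and van Erven (2014) introduced the excess-loss bound, which reads, up to a $\ln\ln T$ factor and lower-order terms,
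$$R_{m,k}=O\Big(\sqrt{\ln(KM)\textstyle\sum_t I_{m,t}^2(\hat\ell_t-\ell_{k,t})^2}\Big).\tag{1}$$
They showed that it implies small-loss bounds. They also examined several other known bounds and found that their reduction to confidences handles none of them well.

Refinements and relatives of (1) are due to Koolen and van Erven (2015), Wintenberger (2017), Freund et al. (2026) and Sun et al. (2026). Koolen, Grünwald and van Erven (2016) derive further consequences for stochastic losses. Chen, Luo and Wei (2021) obtained the bound with squared losses without hindsight, and showed that it has no analogue on intervals.

These works treat particular bounds. Foster, Rakhlin and Sridharan (2015) give general criteria, in terms of martingale complexities, for a given bound to be achievable in the standard setting. De Rooij et al. (2014) and Banerjee, Bhatt and Yu (2024) combine two given guarantees. We ask instead about the whole family
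$$R_{m,k}=O\big(\sqrt{\Lambda\,\Phi_{m,k}}+\Lambda\big),\qquad \Phi_{m,k}=\sum_{t=1}^T I_{m,t}^2\,\phi_k(\ell_t),\tag{2}$$
where the $\phi_k$ are arbitrary bounded nonnegative functions. Which of these bounds are possible? Does the forecaster have to choose among them?

**Ties and excess losses.** Section 2 answers the first question with a condition on a single round. Up to a constant factor, (2) is achievable if and only if $\mathbb E(\ell_j-\ell_k)^2\le\mathbb E\,\phi_k(\ell)$ under every distribution for which $j$ and $k$ are both best experts.

Section 3 shows that no choice is needed. One forecaster guarantees
$$R_{m,k}=O\Big(\sqrt{\Lambda\,\Phi_{m,k}}+\sqrt{\min\{K,M\}}\;\Lambda^2\Big)\tag{3}$$
for all $\phi$ that satisfy this condition and are bounded by a given constant. Thus $\phi$ can be optimized in hindsight, separately for each selection and each expert. The reason is that an excess-loss bound, together with a second-order control of the internal regret, implies all the other bounds. In the standard setting the additive term is polylogarithmic.

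Section 4 proves that $\sqrt{\min\{K,M\}}$ is the right price up to logarithmic factors. Section 5 gives two applications.

Our classification does not cover variance terms that depend on the forecaster's weights or on earlier rounds. The forecaster with the $\sqrt M$ term is shown to exist, but we have no efficient implementation of it.

## 2. The achievable bounds

A *proxy of height* $a\ge1$ is a family $\phi=(\phi_1,\dots,\phi_K)$ of functions from $[0,1]^K$ to $[0,a]$. For a distribution $P$ on loss vectors, the *gap* of expert $j$ is $\Delta_j(P)=\mathbb E_P\ell_j-\min_i\mathbb E_P\ell_i$. We call $\phi$ *admissible* if, for all $P$, $j$ and $k$,
$$\Delta_j(P)=\Delta_k(P)=0\quad\Longrightarrow\quad \mathbb E_P(\ell_j-\ell_k)^2\le\mathbb E_P\,\phi_k(\ell).$$
Let $\mathcal G=\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2T\rceil}\}$ and $\Gamma=\ln(2MK^2|\mathcal G|^2)$. Then $2\le\Gamma\le2\Lambda$, and $\Gamma$ grows only like $\ln\ln T$ with the horizon.

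**Theorem 1.** *Let $\phi$ be a proxy of height $a$.*

*(i) If $\phi$ is admissible, then a forecaster that knows $\phi$ can guarantee, on all sequences and for all $m$ and $k$,*
$$R_{m,k}\le5\sqrt{\Gamma\,\Phi_{m,k}}+34\,a\,\Gamma .$$

*(ii) Suppose there is a number $c_0\ge0$ such that, for all $M$ and $T$, some forecaster guarantees $R_{m,k}\le\sqrt{\Lambda\Phi_{m,k}}+c_0\Lambda$ for all $m$ and $k$, on all sequences with confidences in $\{0,1\}$. Then $2\phi$ is admissible.*

For example, $\max_j(\ell_j-\ell_k)^2$ is admissible. So is $2\ell_k$, because $(\ell_j-\ell_k)^2\le\ell_j+\ell_k$, and by symmetry so is $2(1-\ell_k)$.

No multiple of $\ell_k^2$ is admissible. To see this, give expert $k$ a small constant loss $\varepsilon$, expert $j$ a Bernoulli loss of mean $\varepsilon$, and all others the loss $1$. The bound with squared losses is therefore out of reach of every forecaster, in line with the negative result of Chen, Luo and Wei (2021).

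**From ties to midpoints.** Admissibility implies a two-sided form of the Bernstein condition of Bartlett and Mendelson (2006), and this in turn is a form of convexity. Van Erven et al. (2015) discuss related links between ties, convexity and fast rates.

**Lemma 2.** *If $\phi$ is admissible and has height $a$, then for all $P$, $j$ and $k$,*
$$\mathbb E_P(\ell_j-\ell_k)^2\le\mathbb E_P\,\phi_k(\ell)+a\big(\Delta_j(P)+\Delta_k(P)\big).\tag{4}$$

**Proof.** Let $\delta=\max\{\Delta_j,\Delta_k\}$, which we may assume positive. Define $\ell'$ by $\ell'_i=1-\Delta_i/\delta$ for $i\in\{j,k\}$ and $\ell'_i=1$ otherwise. Add a mass $\delta$ at $\ell'$ to $P$ and normalize. Both $j$ and $k$ are now best experts, so admissibility gives $\mathbb E_P(\ell_j-\ell_k)^2\le\mathbb E_P\phi_k+\delta\,\phi_k(\ell')$. ∎

Given $a\ge1$ and probability vectors $\mu_{j,k}$ on the experts, define
$$\phi^{a,\mu}_k(\ell)=\max_j\Big[(\ell_j-\ell_k)^2-a\big(\ell_j+\ell_k-2\mu_{j,k}^\top\ell\big)\Big]_+ .\tag{5}$$
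This proxy has height $2a+1$. It is admissible, because $\ell_j+\ell_k-2\mu_{j,k}^\top\ell$ has nonpositive mean when $j$ and $k$ are both best. It is small when $\mu_{j,k}$ behaves like the midpoint of $j$ and $k$ under a curved loss.

We use the minimax theorem of Fan (1953) in the following form. Consider a family of continuous affine functions on a compact convex set. If every finite convex combination of them is nonpositive at some point, then all of them are nonpositive at a common point.

**Lemma 3.** *Suppose that nonnegative functions $\phi_k$ satisfy (4) for all $j,k$ and all $P$ supported in a set $\mathcal L\subseteq[0,1]^K$. Then there is a $\mu$ such that $\phi_k^{a,\mu}\le\phi_k$ on $\mathcal L$ for all $k$.*

**Proof.** Fix $j$ and $k$. Apply the minimax theorem to the functions
$$\mu\mapsto(\ell_j-\ell_k)^2-\phi_k(\ell)-a(\ell_j+\ell_k-2\mu^\top\ell),\qquad \ell\in\mathcal L .$$
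By (4), their average under $P$ is nonpositive when $\mu$ is the point mass on a best expert for $P$. ∎

Every admissible proxy therefore dominates one of the form (5). For a given sequence and a given $a$, the smallest $\Phi_{m,k}$ among the proxies (5) is the value of a linear program.

**The algorithm.** We combine the Prod update with multiple learning rates of Gaillard et al. (2014) with the fixed-point construction for internal regret of Foster and Vohra (1999) and Blum and Mansour (2007). Like Koolen and van Erven (2015), we mix over learning rates.

A *deviation* $d$ specifies in each round, as a function of the confidences, a nonnegative $K\times K$ matrix $Q_{d,t}$ with row sums at most $1/2$. We set
$$x_{d,j,t}=\sum_iQ_{d,t}(j,i)\,(\ell_{j,t}-\ell_{i,t})\in[-1/2,1/2].$$

> **Algorithm 1: Prod with deviations**
>
> *Parameter*: a set $\mathcal D$ of at most $e^\Gamma$ deviations
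>
> *Initialization*: $w_{d,0}=1/|\mathcal D|$
>
> *For* each round $t=1,\dots,T$
> 1. observe the confidences and form $Q_t=\sum_dw_{d,t-1}Q_{d,t}$
> 2. play a stationary distribution $p_t$ of the Markov chain with jump rates $Q_t$
> 3. observe $\ell_t$ and update $w_{d,t}=w_{d,t-1}\big(1+\sum_jp_{j,t}\,x_{d,j,t}\big)$

Stationarity means that $\sum_{j,i}p_{j,t}Q_t(j,i)(\ell_j-\ell_i)=0$ for every vector $\ell$. The weights therefore always sum to one. Since $w_{d,T}\le1$, concavity of the logarithm gives
$$\sum_t\sum_jp_{j,t}\ln(1+x_{d,j,t})\le\Gamma\qquad\text{for all }d.\tag{6}$$
We always combine (6) with the inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$.

The set $\mathcal D$ will contain the *external* deviations $(m,k,\eta,\beta)$, where $\eta,\beta\in\mathcal G$. Their only nonzero entries are $Q(j,k)=\eta\,(I_{m,t}-\beta I_{m,t}^2)$, for all $j$.

For weights $c_t\ge0$ and probability vectors $q_t$, we write
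$$\langle f\rangle=\sum_tc_t\sum_jq_{j,t}\,f(j,\ell_t).$$
When analyzing Algorithm 1 we fix $m$ and $k$, take $c_t=I_{m,t}^2$ and $q_t=p_t$, and abbreviate
$$\Phi=\Phi_{m,k},\qquad R'=\langle\ell_j-\ell_k\rangle,\qquad V=\big\langle(\ell_j-\ell_k)^2\big\rangle .$$

**Lemma 4.** *Suppose that $V\le E-2aR'$, where $a\ge1$ is a power of two and $E\ge16a^2\Gamma$. Then $R_{m,k}\le3\sqrt{\Gamma E}$.*

**Proof.** For an external deviation, (6) gives the excess-loss bound
$$R_{m,k}-\beta R'\le\Gamma/\eta+\eta V .$$
Let $\eta^\star=\sqrt{\Gamma/E}\le1/(4a)$. If $\eta^\star<1/T$, then $\sqrt{\Gamma E}>T$ and there is nothing to prove. Otherwise take $\eta\in\mathcal G\cap(\eta^\star/2,\eta^\star]$ and $\beta=2a\eta\in\mathcal G$. The terms in $R'$ cancel, which leaves $R_{m,k}\le\Gamma/\eta+\eta E\le3\sqrt{\Gamma E}$. ∎

**Proof of Theorem 1(i).** Round $a$ up to a power of two, which at most doubles it. Take $\mu$ from Lemmas 2 and 3, with $\mathcal L=[0,1]^K$. To the external deviations add one deviation for each pair $(m,k)$, whose row $j$ is $I_{m,t}^2\,\mu_{j,k}/(8a)$.

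With $r=\ell_j-\ell_k$, the inequality $\phi_k^{a,\mu}\le\phi_k$ gives
$$\ell_j-\mu_{j,k}^\top\ell\ \ge\ \xi:=\frac r2+\frac{r^2-\phi_k(\ell)}{2a}.$$
We have $|\xi|\le|r|+\phi_k/(2a)\le3/2$ and $\xi^2\le2r^2+\phi_k/2$. As the logarithm is increasing, (6) yields $\langle\xi\rangle\le8a\Gamma+\langle\xi^2\rangle/(8a)$. Hence
$$\frac{R'}2+\frac{V-\Phi}{2a}\le8a\Gamma+\frac V{4a}+\frac\Phi{16a},$$
that is, $V\le\frac94\Phi+32a^2\Gamma-2aR'$. Lemma 4 concludes the proof. ∎

**Proof of Theorem 1(ii).** Suppose that $j$ and $k$ are both best under $P$ and that $\sigma^2=\mathbb E_P(\ell_j-\ell_k)^2>2\,\mathbb E_P\phi_k$. We will show that the bounds against $k$ on short blocks force the forecaster to leave $j$ too often.

Choose $c\in(0,1)$ with $c\sigma^2>2\,\mathbb E_P\phi_k$. For $\eta>0$, put
$$X=\ell_j-\ell_k-\eta\,\phi_k(\ell),\qquad\theta=c\eta,\qquad b=\frac1{4\eta}+c_0 .$$
As $\eta\to0$, we have $\mathbb E_Pe^{\theta X}=1+c\eta^2(c\sigma^2/2-\mathbb E_P\phi_k)+O(\eta^3)$ and $2\theta b\to c/2$. Fix $\eta$ and $\kappa$ such that $\mathbb E_Pe^{\theta X}>1$ and $2\theta b<\kappa<1/2$.

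Now mix into $P$ a small mass at the vector that equals $0$ in coordinate $j$ and $1$ elsewhere. We keep $\mathbb E_Pe^{\theta X}>1$, while $\mathbb E_PX<0$ and all experts other than $j$ have gap at least some $\alpha>0$. There is then a $\theta_0\in(0,\theta)$ with $\mathbb E_Pe^{\theta_0X}=1$, and $\nu=\mathbb E_P[Xe^{\theta_0X}]$ is positive. By Cramér's theorem, a sum $S_n$ of $n$ independent copies of $X$ satisfies $\mathbb P(S_n\ge n\nu)=e^{-n\theta_0\nu+o(n)}$.

For a large integer $B$, let $x=(\kappa/\theta)\ln B$ and $n=\lceil x/\nu\rceil$. Then $\mathbb P(S_n\ge x)\ge e^{-\theta x}=B^{-\kappa}$. Draw $T=Bn$ loss vectors independently from $P$ and cut them into $B$ blocks of length $n$. Use one selection for each block and one for the whole sequence. We have $\Lambda=(2+o(1))\ln B$, so $x\ge b\Lambda+1$ for large $B$.

On each block, the assumed bound gives $\sum(\hat\ell_t-\ell_{k,t})\le\eta\sum\phi_k(\ell_t)+b\Lambda$. On a block where $X$ sums to at least $x$, it follows that $\sum(\ell_{j,t}-\hat\ell_t)\ge1$, and hence $\sum(1-p_{j,t})\ge1$. The expected regret against $j$ on the whole sequence is therefore at least
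$$\alpha\,\mathbb E\sum_{t=1}^T(1-p_{j,t})\ge\alpha B^{1-\kappa}.$$
This contradicts the assumed bound, which is $O(\sqrt B\ln B)$. ∎

## 3. One forecaster for all achievable bounds

Both results of this section use admissibility only through the next lemma. It bounds squared excess losses by the gain available from replacing each expert with its best substitute.

**Lemma 5.** *Let $\phi$ be admissible and of height $a$. Fix $k$, weights $c_t$ and probability vectors $q_t$, and let $\Phi\ge\sum_tc_t\phi_k(\ell_t)$. Let $i(j)$ minimize $\sum_tc_tq_{j,t}\ell_{i,t}$ over $i$, and put*
$$G=\big\langle\ell_j+\ell_k-2\ell_{i(j)}\big\rangle,\qquad W=\Phi+aG .$$
*Then $\big\langle(\ell_j-\ell_k)^2\big\rangle\le W$ and $\big\langle(\ell_{i(j)}-\ell_k)^2\big\rangle\le W$.*

**Proof.** For each $j$ of positive total weight, let $P_j$ give $\ell_t$ a mass proportional to $c_tq_{j,t}$. Expert $i(j)$ is best under $P_j$, so $\Delta_j(P_j)+\Delta_k(P_j)=\mathbb E_{P_j}[\ell_j+\ell_k-2\ell_{i(j)}]$. Apply (4) to the pairs $(j,k)$ and $(i(j),k)$, using $\Delta_{i(j)}=0\le\Delta_j$ for the second. Multiply by $\sum_tc_tq_{j,t}$ and sum over $j$. ∎

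### 3.1. Multiplicative updates

The *internal* deviation $(m,j,i,\eta)$, where $\eta\in\mathcal G$, has the single nonzero entry $Q(j,i)=\eta I_{m,t}^2$.

**Theorem 6.** *Run Algorithm 1 with all external and internal deviations. On every sequence, for every $a\ge1$, every admissible proxy of height $a$, and all $m$ and $k$,*
$$R_{m,k}\le5\sqrt{\Gamma\,\Phi_{m,k}}+48\,a\sqrt K\,\Gamma .$$

This forecaster knows neither $\phi$ nor $a$, yet its main term is that of Theorem 1(i). A round costs $O(MK^2\ln^2T)$ operations and the computation of one stationary distribution.

**Proof.** Round $a$ up to a power of two. If $16a>T$ the bound is trivial, so we may assume that $\eta=1/(16a)$ belongs to $\mathcal G$. Apply (6) to the deviations $(m,j,i(j),\eta)$ and sum over $j$. Lemma 5 gives $\langle(\ell_j-\ell_{i(j)})^2\rangle\le4W$, and therefore
$$\big\langle\ell_j-\ell_{i(j)}\big\rangle\le16aK\Gamma+\frac W{4a}.$$
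Since $G=2\langle\ell_j-\ell_{i(j)}\rangle-R'$, we get $W\le\Phi+32a^2K\Gamma+W/2-aR'$. Hence
$$V\le W\le2\Phi+64a^2K\Gamma-2aR',$$
and Lemma 4 applies. ∎

### 3.2. Many experts

The term $\sqrt K$ is prohibitive when the experts discretize a large class. It can be replaced by $\sqrt M$.

**Theorem 7.** *For all $K$, $M$, $T$ and $a\ge1$, there is a forecaster such that, on every sequence, for every admissible proxy of height $a$, and for all $m$ and $k$,*
$$R_{m,k}\le C\sqrt{\Lambda\,\Phi_{m,k}}+C\,a\sqrt M\,\Lambda^2 .$$
*For $M=1$, the last term can be replaced by $C\,a\,\Lambda^{3/2}$.*

We pass to a Bayesian problem and use posterior sampling, following Russo and Van Roy (2016) and Bubeck et al. (2015). Bubeck and Sellke (2020) take this route to small-loss bounds.

The additional idea is the following. In the proof of Theorem 6, each expert $j$ costs one logarithmic term, the price of learning $i(j)$. Here that cost is multiplied by the largest weight that $j$ ever receives. Posterior probabilities are martingales, so these largest weights sum to about $M$, even when $K$ is much larger.

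**Proof.** A forecaster is a point of a product of simplices, one for each history. This set is convex, and compact in the product topology. Call *instance* a sequence together with an admissible $\phi$ of height $a$ and a pair $(m,k)$. For each instance, $R_{m,k}$ is a continuous affine function of the forecaster, and the claimed bound does not depend on the forecaster. By the minimax theorem, it suffices to prove the bound in expectation for a random instance with a known, finitely supported law.

From now on $m$, $k$ and $\Phi=\Phi_{m,k}$ are random. Let $\nu\ge0$ be the smallest integer with $\Phi\le a2^\nu$, and let $\tau=(m,k,\nu)$. This variable takes at most $e^\Lambda$ values. For a value $u$ of positive probability $\mathbb P(u)$, write $\mathbb E_u$ for expectation given $\tau=u$, and $\lambda_u=\ln(1/\mathbb P(u))$. Then $\sum_u\mathbb P(u)\lambda_u\le\Lambda$.

*Step 1: information inequalities.* Let $\mathcal F_t$ be the information available when $p_t$ is chosen. Let $P_t$ be the law of $\ell_t$ given $\mathcal F_t$, and $P_t^Z$ its law given $\mathcal F_t$ and a random variable $Z$. Put
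$$\mathsf H(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad h_t(Z)=\mathsf H(P_t^Z,P_t).$$
Recall that $\sqrt{\mathsf H}$ is a metric, and that $\mathsf H$ is convex and at most the Kullback–Leibler divergence. Writing $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ shows that, for $|f|\le1$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le2\sqrt{\mathsf H(P,Q)\,\mathbb E_Pf^2}+\mathsf H(P,Q).\tag{7}$$
Conditioning on $Z=z$ multiplies probabilities by at most $1/\mathbb P(Z=z)$. The chain rule for the divergence thus gives
$$\mathbb E\Big[\sum_th_t(Z)\,\Big|\,Z=z\Big]\le\ln\frac1{\mathbb P(Z=z)}.\tag{8}$$
If $Z$ takes at most $n$ values, the same argument given $\mathcal F_s$, averaged over $z$, yields $\mathbb E[\sum_{t\ge s}h_t(Z)\mid\mathcal F_s]\le\ln n$. Let $y_t\ge0$ be $\mathcal F_t$-measurable. Bounding $y_t$ by the sum of the increments of its running maximum up to time $t$, we obtain
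$$\mathbb E\sum_ty_t\,h_t(Z)\le(\ln n)\,\mathbb E\max_ty_t .\tag{9}$$

*Step 2: the forecaster.* Let $\omega_t=\mathbb E[I_{m,t}\mid\mathcal F_t]$, and call round $t$ *active* if $\omega_t\ge1/T$. The other rounds contribute at most $1$ to $\mathbb ER_{m,k}$, whatever is played. Set $J_t=I_{m,t}$ in active rounds. In the other rounds set $J_t=0$ and $q_t=0$, so that they drop out of all sums.

Write $P_t^u$ and $h_t(u)$ for the values of $P_t^\tau$ and $h_t(\tau)$ on $\{\tau=u\}$, and $k(u)$ for the expert named in $u$. In an active round, define
$$\rho_t(u)=\frac{\mathbb E[J_t\mathbf 1\{\tau=u\}\mid\mathcal F_t]}{\omega_t},\qquad q_{j,t}=\sum_{u:\,k(u)=j}\rho_t(u),\qquad\bar P_t=\sum_u\rho_t(u)P_t^u .$$
The forecaster plays a best expert for $\bar P_t$. With $\Delta_{j,t}=\Delta_j(\bar P_t)$, put
$$\tilde R=\sum_tJ_t\big(q_t^\top\ell_t-\ell_{k,t}\big),\qquad A=\sum_tJ_t\big(q_t^\top\Delta_t+\Delta_{k,t}\big)\ge0 .$$
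Given $\mathcal F_t$, the three variables $J_t(q_t-p_t)^\top\ell_t$, $J_t\,q_t^\top\Delta_t$ and $J_t\Delta_{k,t}$ all have mean $\omega_t\,q_t^\top\Delta_t$. Therefore
$$\mathbb ER_{m,k}\le1+\mathbb E\tilde R-\tfrac12\mathbb EA.\tag{10}$$

*Step 3: an excess-loss bound.* We now use the brackets $\langle\cdot\rangle$ with $c_t=J_t^2$ and the vectors $q_t$ above, and set $V=\langle(\ell_j-\ell_k)^2\rangle$. Given $\mathcal F_t$, the $t$-th term of $\tilde R$ has mean
$$\omega_t\sum_{u,v}\rho_t(u)\rho_t(v)\,\mathbb E_{P_t^u}\big[\ell_{k(v)}-\ell_{k(u)}\big].$$
Group the terms $(u,v)$ and $(v,u)$, named so that $h_t(u)\ge h_t(v)$. Then $\mathsf H(P_t^u,P_t^v)\le4h_t(u)$, and (7) gives
$$\big(\mathbb E_{P_t^u}-\mathbb E_{P_t^v}\big)\big[\ell_{k(v)}-\ell_{k(u)}\big]\le4\sqrt{h_t(u)\,\mathbb E_{P_t^u}\big(\ell_{k(v)}-\ell_{k(u)}\big)^2}+4h_t(u).$$
The right-hand side is nonnegative, so we may sum it over all ordered pairs. Jensen's inequality in $v$ then yields
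$$\mathbb E\tilde R\le4\,\mathbb E\sum_t\Big(\sqrt{h_t(\tau)\,J_t^2\,\mathbb E\big[\textstyle\sum_jq_{j,t}(\ell_{j,t}-\ell_{k,t})^2\mid\mathcal F_t,\tau\big]}+h_t(\tau)\Big).$$
By the Cauchy–Schwarz inequality given $\tau$, and by (8),
$$\mathbb E\tilde R\le4\sum_u\mathbb P(u)\sqrt{\lambda_u\,\mathbb E_uV}+4\Lambda.\tag{11}$$

*Step 4: bounding the excess losses.* Apply Lemma 5 to each realization. This defines random variables $i(j)$, $G$ and $W$. Let
$$Z_j=(\tau,i(j)),\qquad f_j(\ell)=\tfrac12(\ell_j+\ell_k)-\ell_{i(j)} .$$
Then $|f_j|\le1$ and $G=2\langle f_j\rangle$. Since $f_j=\frac12(\ell_j-\ell_k)+(\ell_k-\ell_{i(j)})$, we also have $\langle f_j^2\rangle\le\frac52W$.

The function $f_j$ and the weight $J_t^2q_{j,t}$ are determined by $\mathcal F_t$ and $Z_j$. Moreover, $2\,\mathbb E_{\bar P_t}f_j\le\Delta_{j,t}+\Delta_{k,t}$. So (7) gives
$$\mathbb E\big[2f_j(\ell_t)\mid\mathcal F_t,Z_j\big]\le\Delta_{j,t}+\Delta_{k,t}+\frac1{5a}\mathbb E\big[f_j(\ell_t)^2\mid\mathcal F_t,Z_j\big]+22a\,\mathsf H\big(P_t^{Z_j},\bar P_t\big).$$
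Multiply by $J_t^2q_{j,t}$, sum over $j$ and $t$, and apply $\mathbb E_u$. With
$$D=\sum_t\sum_jJ_t\,q_{j,t}\,\mathsf H\big(P_t^{Z_j},\bar P_t\big)\ge0,$$
and using $J_t^2\le J_t$, we find $\mathbb E_uG\le\mathbb E_u[A+W/(2a)+22aD]$. As $V\le W=\Phi+aG$, it follows that
$$\mathbb E_uV\le\mathbb E_u\big[2\Phi+2aA+44a^2D\big].\tag{12}$$

To bound $D$, note that $\mathsf H(P_t^{Z_j},\bar P_t)\le2h_t(Z_j)+2\mathsf H(\bar P_t,P_t)$. By convexity, $\omega_t\,\mathsf H(\bar P_t,P_t)\le\mathbb E[h_t(\tau)\mid\mathcal F_t]$. Since $Z_j$ takes at most $e^{2\Lambda}$ values, (9) gives
$$\mathbb ED\le2\sum_j\mathbb E\sum_tq_{j,t}\big(h_t(Z_j)+h_t(\tau)\big)\le6\Lambda\,\mathbb EN,\qquad\text{where }N=\sum_j\max_tq_{j,t}.\tag{13}$$

*Step 5: bounding $N$.* Let $\pi_t(s,j)=\mathbb P(m=s,\,k=j\mid\mathcal F_t)$ and $\pi_t(s)=\sum_j\pi_t(s,j)$. In an active round,
$$q_{j,t}=\sum_{s=1}^M\frac{\pi_t(s,j)\,I_{s,t}}{\omega_t}.$$
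A term with $\pi_t(s)\le e^{-\Lambda}$ is at most $1/(KM)$. Together such terms contribute at most $1$ to $N$.

For any other term, $\pi_t(s)\in(e^{-r},e^{1-r}]$ for some $r\in\{1,\dots,\lceil\Lambda\rceil\}$. Since $\omega_t\ge\pi_t(s)I_{s,t}$, the term is at most $\min\{1,Y_{j,t}\}$, where $Y_{j,t}=e^r\pi_t(s,j)$.

Fix $s$ and $r$, and let $t_0$ be the first time with $\pi_t(s)\le e^{1-r}$. No term of this type occurs before $t_0$. Each $Y_j$ is a nonnegative martingale, and $\sum_jY_{j,t_0}\le e$. By Doob's maximal inequality,
$$\sum_j\mathbb E\Big[\min\big\{1,\max_{t\ge t_0}Y_{j,t}\big\}\,\Big|\,\mathcal F_{t_0}\Big]\le\sum_j\Big(\frac1K+\int_{1/K}^1\frac{Y_{j,t_0}}x\,dx\Big)\le1+e\ln K .$$
Summing over $s$ and $r$ gives $\mathbb EN\le CM\Lambda^2$. When $M=1$, only $r=1$ occurs and $\mathbb EN\le C\Lambda$.

*Step 6: conclusion.* Combine (10)–(13) and apply the Cauchy–Schwarz inequality over $u$ to the terms in $A$ and $D$:
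$$\mathbb ER_{m,k}\le1+4\Lambda+6\sum_u\mathbb P(u)\sqrt{\lambda_u\,\mathbb E_u\Phi}+\Big(4\sqrt{2a\Lambda\,\mathbb EA}-\tfrac12\mathbb EA\Big)+65\,a\Lambda\sqrt{\mathbb EN}.$$
The term in parentheses is at most $16a\Lambda$.

It remains to bound the sum over $u$. On $\{\tau=u\}$ we have $\mathbb E_u\Phi\le a2^\nu\le2\Phi+a$. The values with $\lambda_u\le4\Lambda$ therefore contribute at most $\mathbb E\sqrt{4\Lambda(2\Phi+a)}$. Each other value satisfies $\mathbb P(u)\sqrt{\lambda_u}\le e^{-\lambda_u/2}\le e^{-2\Lambda}$ and $\mathbb E_u\Phi\le aT$, so these contribute at most $\sqrt a$ in total. Substituting the bounds of Step 5 concludes the proof. ∎

## 4. The price of not knowing the bound

Theorems 6 and 7 together give (3). We now show that its additive term is optimal up to logarithmic factors.

**Theorem 8.** *Let $n\ge6400$, $M\ge n$, $K\ge n(\log_2n+5)$ and $T\ge n(n-1)/2$. For every forecaster there are a sequence, an admissible proxy of height $11$ and a pair $(m,k)$ such that*
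$$\Phi_{m,k}\le1\qquad\text{and}\qquad R_{m,k}\ge\frac{\sqrt n}{800}.$$

On the same instance, the forecaster of Theorem 1(i), which knows the proxy, has regret $O(\Gamma)$. The construction is a round-robin tournament. Each match has a good midpoint, but its location is revealed only after the match, and no match is repeated.

**Proof.** Let $g$ be the smallest integer with $4^g\ge n$. The experts are the pairs $(u,z)$ with $u\in\{1,\dots,n\}$ and $z\in\{0,\pm1,\pm\frac12,\dots,\pm2^{-g}\}$. There are at most $n(\log_2n+5)$ of them. Surplus experts always have loss $1$. Surplus rounds and selections have zero confidence.

There is one round for each pair $\{u,v\}$. In that round, selections $u$ and $v$ have confidence $1$ and all others have confidence $0$. Draw independent fair signs $s_{uv}$ and $s_{vu}$ and an independent fair bit $e_{uv}=1-e_{vu}$. The losses are
$$\ell_{(u,z)}=\frac{(z-s_{uv})^2+e_{uv}/2}{10},\qquad\ell_{(v,z)}=\frac{(z-s_{vu})^2+e_{vu}/2}{10},$$
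which lie in $[0,0.45]$. All other experts have loss $1$.

*Every realization has a small proxy.* We use (5) with $a=5$. For $k=(u,0)$, choose $\mu_{j,k}$ as follows, and consider $\ell_j+\ell_k-2\mu_{j,k}^\top\ell$ in the rounds that involve $u$.

- If $j=(v,z)$ with $v\ne u$, take the point mass on $(u,s_{uv})$. In round $\{u,v\}$ the quantity is at least $1/20$, while $(\ell_j-\ell_k)^2\le1/4$. In the other rounds $\ell_j=1$, and the quantity is at least $1+0.1-0.9=1/5$.
- If $j=(u,z)$ with $|z|>2^{-g}$, take the point mass on $(u,z/2)$. The quantity equals $z^2/20$, while $(\ell_j-\ell_k)^2\le0.09z^2$.
- If $j=(u,z)$ with $|z|\le2^{-g}$, take the average of the point masses on $j$ and $k$. The quantity vanishes, while $(\ell_j-\ell_k)^2\le1/n$.
- If $j$ is a surplus expert, take the point mass on $k$. The quantity equals $1-\ell_k\ge(\ell_j-\ell_k)^2$.

Thus $\phi_k^{5,\mu}\le1/n$ in all rounds that involve $u$, and $\Phi_{u,(u,0)}\le1$. This remains true if all confidences are set to zero from some round on. It therefore suffices to show that $b\ge\sqrt n/800$, where $b\ge0$ is the largest value of the running regret $R_{u,(u,0)}$ over all $u$, all times and all realizations.

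*Some regret is large.* In round $\{u,v\}$, experts $(u,0)$ and $(v,0)$ have the smallest conditional mean loss. So $Y=b-R_{u,(u,0)}$ is a nonnegative supermartingale started at $b$, with increments $\delta_t\in[-1,1]$. Let $x=\sqrt n/80\ge1$, and assume $b<x$, as otherwise we are done.

We bound the quadratic variation of $Y$ by a classical argument (Burkholder, 1973). Stop $Y$ when it first reaches $x$ or more, which happens with probability at most $b/x$. The stopped process stays in $[0,2x]$. On this interval $\psi(y)=y(4x-y)$ is nonnegative and nondecreasing, and $\psi(y+\delta)=\psi(y)+\psi'(y)\delta-\delta^2$. The stopped sum of the $\delta_t^2$ therefore has mean at most $\psi(b)\le4xb$. By Markov's inequality,
$$\mathbb P\Big(\sum_t\delta_t^2\ge x^2\Big)\le\frac{5b}x\qquad\text{for each }u.\tag{14}$$

In round $\{u,v\}$, the increments for $u$ and $v$ differ by $1/20$, so their squares sum to at least $1/800$. Let $U$ be the set of those $u$ whose quadratic variation is below $x^2$. Counting the rounds within $U$ gives $|U|\,x^2\ge|U|(|U|-1)/1600$. Hence $|U|\le1+n/4\le n/2$ for every realization. Averaging (14) over $u$ gives $5b/x\ge1/2$, that is, $b\ge\sqrt n/800$. ∎

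## 5. Applications

### 5.1. Small losses with squared confidences

The variance term $\sum_tI_{m,t}\ell_{k,t}$ of Blum and Mansour (2007) benefits from small losses. The term $\sum_tI_{m,t}^2$, which Gaillard et al. (2014) derive from (1), has the right scaling in the confidences. Both advantages are available together.

**Corollary 9.** *There is a forecaster such that, for all $m$ and $k$,*
$$R_{m,k}\le8\sqrt{\Gamma\sum_tI_{m,t}^2\big(\ell_{k,t}-\min_i\ell_{i,t}\big)}+68\,\Gamma .$$

**Proof.** Put $y_j=\ell_j-\min_i\ell_i\in[0,1]$. Then $(\ell_j-\ell_k)^2\le y_j+y_k$, and the two terms have equal means when $j$ and $k$ tie. So $\phi_k=2y_k$ is admissible and has height $2$. Apply Theorem 1(i). ∎

### 5.2. Fast rates in unknown games

For $\mathcal L\subseteq[0,1]^K$, let $\mathcal V(\mathcal L)$ be the largest minimax regret, over horizons $n\le T$, of the standard setting with loss vectors known to lie in $\mathcal L$. This quantity reflects any property of the game that helps the forecaster, such as curvature or margins.

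**Corollary 10.** *Suppose that $\ell_t\in\mathcal L_m$ whenever $I_{m,t}>0$, where the sets $\mathcal L_m$ are unknown. Let $\gamma\ge\max\{1,\mathcal V(\mathcal L_m)\}$. The forecaster of Theorem 6 guarantees*
$$\max_kR_{m,k}\le C\gamma\sqrt K\,\Gamma .$$
*The forecaster of Theorem 7, run with $a=401\gamma$, guarantees*
$$\max_kR_{m,k}\le C\gamma\sqrt M\,\Lambda^2 .$$

For instance, let the experts form a grid of mesh $1/T$ in a convex body of fixed dimension, with Lipschitz and exp-concave losses. Then $\mathcal V=O(\ln T)$ (Hazan, Agarwal and Kale, 2007). The second forecaster has regret $\sqrt M\,\mathrm{polylog}(MT)$ on every selection, without being told the form of the losses or which point each expert represents.

The proof relies on the following lemma, proved in Appendix A.

**Lemma 11.** *Let $\rho\ge100\max\{1,\mathcal V(\mathcal L)\}$. If $P$ is supported in $\mathcal L$ and $i$ is a best expert for $P$, then $\mathbb E_P(\ell_j-\ell_i)^2\le\rho\,\Delta_j(P)+\rho^2/T$ for all $j$.*

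**Proof of Corollary 10.** Take $\rho=100\gamma$. Since $(\ell_j-\ell_k)^2\le2(\ell_j-\ell_i)^2+2(\ell_k-\ell_i)^2$, Lemma 11 shows that (4) holds on $\mathcal L_m$ with $a=2\rho$ and $\phi_k\equiv4\rho^2/T$. Lemma 3 then provides an admissible proxy of height $4\rho+1\le401\gamma$ with $\Phi_{m,k}\le4\rho^2$ for all $k$. Apply Theorems 6 and 7. ∎

## Appendix A. Proof of Lemma 11

Let $v=\mathbb E_P(\ell_j-\ell_i)^2\le1$ and $\Delta=\Delta_j(P)$. If the claim fails, then $\Delta<v/\rho$ and $\rho^2/v<T$. In particular, $n=\lceil\rho^2/(64v)\rceil$ is at most $T$.

Draw $n$ loss vectors independently from $P$, and let $S=\sum_{t\le n}(\ell_{i,t}-\ell_{j,t}+\Delta)$. This sum is centered. As $\rho\ge100$, its variance satisfies
$$w=n(v-\Delta^2)\ge0.99\,\rho^2/64\ge4 .$$
Its terms are bounded by $2$, so $\mathbb ES^4\le3w^2+4w\le4w^2$. Hölder's inequality gives $\mathbb E|S|\ge w^{3/2}/\sqrt{\mathbb ES^4}\ge\sqrt w/2$.

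No forecaster has a smaller expected loss than expert $i$. The expected regret of any forecaster after $n$ rounds is therefore at least
$$\mathbb E(S-n\Delta)_+\ \ge\ \frac{\sqrt w}4-n\Delta\ \ge\ 0.031\,\rho-\frac\rho{64}-\frac1\rho\ >\ \frac\rho{100}\ \ge\ \mathcal V(\mathcal L),$$
which contradicts the definition of $\mathcal V(\mathcal L)$. ∎
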